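# The Price of Accuracy in Linear-time Kernel Summation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual-tree algorithms approximate all kernel sums between two sets of $N$ points, but their linear runtime bounds hide the dependence on the error $\epsilon$. We determine the best possible dependence. The points lie in a Euclidean space of unrestricted dimension, their expansion constant is at most a fixed integer $c=2^d$, their cover trees are given, and they are accessed only through distance evaluations. For the Gaussian and similar kernels under absolute error, the optimal time is $\Theta(N+(N/\epsilon^2)^{d/(d+2)})$ for deterministic algorithms. It is $\Theta(N+(N/\epsilon)^{d/(d+1)})$ for randomized algorithms that answer each query correctly with probability $2/3$. For $N$-body potentials under relative error, the corresponding times are $\Theta(N\epsilon^{-2d/(d+4)})$ and $\Theta(N\epsilon^{-d/(d+2)})$. All four bounds are capped at $N^2$. In particular, the smallest absolute error attainable in linear time is $\Theta(N^{-1/d})$. At that error, every deterministic algorithm that relies only on the triangle inequality needs quadratic time.

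## 1 Introduction

Kernel density estimation and $N$-body simulation share one expensive step. Given a query set $\mathcal Q$ and a reference set $\mathcal R$ in $\mathbb R^D$, each with at most $N$ points, we must approximate
$$f(q)=\sum_{r\in\mathcal R}K(\|q-r\|)\qquad\text{for all }q\in\mathcal Q .$$
Ram, Lee, March and Gray [1] stated $O(N)$ bounds for this task on data of bounded intrinsic dimension $d$. The exponent of $N$ cannot be lowered, but the hidden constant grows like $\epsilon^{-\Theta(d)}$ with the error $\epsilon$. In statistical applications $\epsilon$ should shrink as $N$ grows, and the bound is then no longer linear. We ask how much accuracy linear time can buy, and what further accuracy costs.

**Tree Algorithms.** The algorithms of [1] are dual-tree traversals [2] of cover trees [3], and they see the data only through distances. Curtin et al. [4] reanalyzed them in terms of tree imbalance. Elkin & Kurlin [5] found gaps in several runtime proofs for cover trees, including one in [1], so we prove every property of the trees that we use. The fast multipole method [6] is polylogarithmic in $1/\epsilon$, but it needs coordinates and a small ambient dimension $D$.

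**Sampling and Discrepancy.** With no assumption on dimension, random sampling or greedy selection [7] gives absolute error $\epsilon$ from $O(\epsilon^{-2})$ references. Discrepancy methods bring the dependence down to about $1/\epsilon$ [8, 9]. Phillips & Tai [8] also prove lower bounds, which concern coreset size rather than running time. The closest algorithm to ours is that of Charikar, Kapralov & Waingarten [10]. It combines discrepancy with space partitioning, and for polynomially decaying kernels it achieves relative error $\epsilon$ in query time $1/\epsilon$, up to factors polynomial in $D$ and in logarithms. Carrell et al. [11] give intrinsic-dimension guarantees for thinning on smooth manifolds. Their coresets again have size at least of order $1/\epsilon$.

**Our Contribution.** We work in the setting of [1]: the cover trees are given, the expansion constant is at most a constant $c=2^d$, and the points are accessed by unit-cost distance evaluations. We prove the following bounds, each capped at $N^2$, for the analytic kernels of Definition 2.2.

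| | Deterministic | Randomized (per-query guarantee) |
|---|---|---|
| Absolute error (e.g. Gaussian) | $N+(N/\epsilon^2)^{d/(d+2)}$ | $N+(N/\epsilon)^{d/(d+1)}$ |
| Relative error (e.g. Coulomb) | $N\epsilon^{-2d/(d+4)}$ | $N\epsilon^{-d/(d+2)}$ |

- **Lower bounds:** For every integer $c\ge2$, no algorithm beats the table by more than a constant factor, even if distances within $\mathcal Q$ and within $\mathcal R$ are free. The hard instances have ambient dimension $O(N)$.
- **Matching algorithms:** One multilevel algorithm attains all four bounds for every $D$, with no logarithmic loss. Its cost does not involve the degree of bichromaticity of [1], the imbalance of [4], or the spread of the data.
- **Limits of pruning:** A deterministic algorithm whose absolute error guarantee holds in all metric spaces needs time $\Omega(\min\{N^2,\epsilon^{-2d}\})$, even on a Euclidean input. This applies to the pruning rule of [1].

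The gain over pruning has a simple source. If we move a query by $\delta$ and a reference by $\delta'$, the triangle inequality bounds the mixed difference of the kernel by $O(\min\{\delta,\delta'\})$. In Euclidean space that difference is $O(\delta\delta')$, and it is an inner product. The algorithm exploits these inner products, and the lower bounds hide information in them.

**Outline.** Section 2 fixes the model and the facts about cover trees. Section 3 proves the lower bounds. Section 4 presents and analyzes the algorithm, and Section 5 concludes.

## 2 Cover Trees and Kernels

A cover tree [3] on a finite set consists of nested subsets $C_i\subseteq C_{i-1}$, $i\in\mathbb Z$. The set $C_i$ is a single root for large $i$ and the whole set for small $i$. Distinct points of $C_i$ are more than $2^i$ apart. Each point of $C_{i-1}$ has a parent in $C_i$ within distance $2^i$.

**Representations.** For a non-root point $p$, let its *level* $\lambda(p)$ be the largest $i$ with $p\in C_i$, and let $\pi(p)$ be its parent in $C_{\lambda(p)+1}$. The root has level $\infty$. Each point $a$ stores the points $p$ with $\pi(p)=a$ in order of decreasing level.

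For $a\in C_i$, let $L(a,i)$ be the set of points descending from $a$ at scale $i$. They lie within distance $2^{i+1}$ of $a$. There are $O(N)$ distinct sets $L(a,i)$. They are the nodes of the *explicit tree*, and their sizes can be computed in $O(N)$ time.

**Structural properties.** We measure intrinsic dimension as in [12]. Logarithms are in base 2.

**Definition 2.1.** *A finite set has **expansion constant** at most $c\ge2$ if doubling the radius of a closed ball centered at one of its points multiplies the number of its points in the ball by at most $c$. We write $d=\log c\ge 1$.*

Throughout, $\mathcal Q$ and $\mathcal R$ each have expansion constant at most $c$. The constants in $O$, $\Omega$ and $\lesssim$ depend only on $c$ and the kernel.

**Lemma 2.1.** *(Packing) A subset of $\mathcal Q$ or of $\mathcal R$ that has pairwise distances greater than $\delta$ and lies in a ball of radius $\rho\ge\delta$ has at most $(10\rho/\delta)^d$ points.*

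*Proof.* The balls of radius $\delta/2$ around these points are disjoint. Let $x$ be the center of the least populated one. All of them lie within $5\rho/2$ of $x$, so there are at most $c^{\lceil\log(5\rho/\delta)\rceil}$ of them. $\square$

The next lemma is a well-separated pair decomposition [13, 14] for two separate trees.

**Lemma 2.2.** *(Decomposition) In $O(N)$ time we can find all coincident pairs $q=r$ and list $O(N)$ triples $(a,b,i)$, where $a$ is a query node and $b$ a reference node at scale $i$, such that:*

1. *$64\cdot2^i<\|a-b\|\le132\cdot2^i$;*
2. *the products $L(a,i)\times L(b,i)$ partition $\{(q,r):q\neq r\}$;*
3. *each point lies in $L(a,i)$ or $L(b,i)$ for only $O(1)$ triples of any given scale $i$.*

*Proof.* Call a triple *far* if $\|a-b\|>64\cdot2^i$. Replacing both nodes by their parents changes the distance by at most $4\cdot 2^i$. Hence the children of a far triple are far.

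Descend from the two roots, visit the triples whose parent triple is not far, and list the far ones. Every visited triple has $\|a-b\|\le132\cdot2^i$, which gives (1). The ancestors of a pair $q\ne r$ become far at exactly one scale, which gives (2). Lemma 2.1 gives (3).

The scales at which a pair of points $(a,b)$ is visited form an interval starting at $j=\min\{\lambda(a),\lambda(b)\}$. Unless both points are roots, charge the pair to a member of level $j$. The other member lies in the other tree's $C_j$, within distance $132\cdot2^j$, so each point is charged $O(1)$ times. Thus $O(N)$ pairs of points are visited, and each is listed at most once.

We keep pointers into the two child lists and jump to the next scale at which the pair is far or has a new child. Each jump ends the pair or creates a new one, so the time is $O(N)$. A pair at distance zero is reported once both of its lists are exhausted. $\square$

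**Kernels.** We write $K(x)=g(x^2)$. We assume that $g$ is holomorphic on $\operatorname{Re}z>0$, with $g>0$ and $g'<0$ on $(0,\infty)$. Let
$$M(x)=\max_{z\in\mathbb C,\ |z|\le1/2}\big|g(x^2(1+z))-g(x^2)\big| .$$

**Definition 2.2.** *$K$ is a **density kernel** if $K(0)$ is finite and $M(x)=O(\min\{x,1/x\}^{\beta})$ for some $\beta>0$. It is a **potential kernel** if $K(x)\to0$ as $x\to\infty$ and $M(x)=O(g(3x^2/2))$.*

The Gaussian $e^{-x^2/2}$, the Laplace kernel $e^{-x}$ and $(1+x^2)^{-a}$ with $a>0$ are density kernels. The last of these and $x^{-a}$ are potential kernels. When $K(0)=\infty$, the term $r=q$ is omitted from $f(q)$.

**Model of computation.** An algorithm receives $c$, $N$, $\epsilon\in(0,1]$ and the two trees. It may ask for the distance between any two points of $\mathcal Q\cup\mathcal R$, but it does not see coordinates. Distance evaluations, kernel evaluations, biased coin flips and real arithmetic (including floor, logarithm and powers) take unit time. As in [1], building the trees is not charged.

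**Definition 2.3.** *An estimate $\hat f(q)$ has **absolute error** $\epsilon$ if $|\hat f(q)-f(q)|\le\epsilon N$, and **relative error** $\epsilon$ if $|\hat f(q)-f(q)|\le\epsilon f(q)$. A deterministic algorithm must meet the bound at every query. A randomized algorithm must meet it at each query with probability at least $2/3$, and is charged its expected time.*

The median of $O(\log N)$ randomized runs is correct at all queries simultaneously with high probability.

To treat both kinds of algorithm at once, put $\theta=1/2$ in the deterministic case and $\theta=1$ in the randomized case. Define
$$k_{\rm abs}=(\epsilon N^{1/d})^{-1/(1/d+\theta)},\qquad k_{\rm rel}=\epsilon^{-1/(2/d+\theta)} .$$
The two rows of the table are $N+Nk_{\rm abs}$ and $Nk_{\rm rel}$.

## 3 Lower Bounds for Approximate Kernel Summations

In this section $c\ge2$ is an integer.

### 3.1 The Hard Instances

We start from the classical embedding of an ultrametric in Euclidean space. Fix integers $G\ge0$ and $H\ge1$, and a real $\Gamma\ge3$. The points are indexed by the words in
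$$[c]^G\times\{\mathsf Q,\mathsf R\}\times[c]^H .$$
The first $G$ letters name a *copy*, and the next letter says whether the point is a query or a reference. Define
$$(\rho_1,\dots,\rho_{G+H+2})=\big(2^{G-1}\Gamma,\dots,2\Gamma,\Gamma,\ \sqrt2,\ 2^{-1},\dots,2^{-H},\ 0\big).$$
Take orthonormal vectors $e_\tau$, one for each nonempty prefix $\tau$. Map the word $\sigma$ to
$$\sum_{l=1}^{G+H+1}\alpha_l\,e_{\sigma_1\dots\sigma_l},\qquad \alpha_l=\sqrt{(\rho_l^2-\rho_{l+1}^2)/2}.$$
Two words that first differ at position $l$ are then at distance $\rho_l$. We call this the *base instance*.

An interval $(\rho,2\rho]$ contains at most one $\rho_l$, and passing a radius $\rho_l$ multiplies the size of a ball by at most $c$. So both sets have expansion constant at most $c$. They are isometric, and we give them identical cover trees. Their degree of bichromaticity is thus that of the monochromatic case in [1].

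Fix $1\le h\le H$ and put $n=c^h$. In each copy, the prefixes of length $G+1+h$ split the references into $n$ *cells* of $c^{H-h}$ points each. Let $\gamma=\frac12\min_{[2,9/4]}|g'|>0$.

**Lemma 3.1.** *(Hidden rotation) Let $q$ be a query and $U$ a nonempty set of cells in its copy. We can move $q$ so that the only distances that change are those from $q$ to the points in these cells. These distances stay in $[\sqrt2,3/2]$, and $f(q)$ decreases by at least*
$$\gamma\,(c/2)^H\,n^{-1-1/d}\sqrt{|U|}.$$

*Proof.* The vector $e_q$ of the full word occurs only in the point $q$. Replace it there by the unit vector $-|U|^{-1/2}\sum_{\tau\in U}e_\tau$. Each such $e_\tau$ previously occurred only in the points of cell $\tau$. Hence $\|q\|$ is unchanged, and so is the inner product of $q$ with every other point outside these cells.

For a point in one of the cells, the squared distance to $q$ rises from $2$ to $2+\zeta$, where
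$$\zeta=\frac{2\alpha_{G+1+H}\,\alpha_{G+1+h}}{\sqrt{|U|}}\in\Big[\frac{2^{-H-h}}{2\sqrt{|U|}},\ \frac14\Big].$$
So $f(q)$ decreases by at least $|U|\,c^{H-h}\cdot2\gamma\zeta$. Since $2^{-h}=n^{-1/d}$, the claim follows. $\square$

The modified instance is Euclidean. It has the same expansion constants and cover trees as the base instance.

**Lemma 3.2.** *Suppose that on the base instance and all its modifications, the allowed error at every query is less than $\frac\gamma4(c/2)^Hn^{-1/d-\theta}$. Then a correct algorithm evaluates more than $|\mathcal Q|\,n/4$ query–reference distances on the base instance, in expectation if it is randomized.*

*Proof.* Suppose otherwise. There are $|\mathcal Q|n$ pairs $(q,\tau)$ in which $\tau$ is a cell of the copy of $q$. An evaluation *touches* $(q,\tau)$ if it is between $q$ and a point of $\tau$. Each evaluation touches at most one pair.

If the algorithm is deterministic, some query $q$ has at least $3n/4$ untouched cells. Apply Lemma 3.1 with these cells as $U$. The run is unchanged, while $f(q)$ moves by more than twice the allowed error. This is a contradiction.

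If the algorithm is randomized, some pair $(q,\tau)$ is touched with probability at most $1/4$. Take $U=\{\tau\}$, so that $f(q)$ again moves by more than twice the allowed error. With probability at least $2/3-1/4>1/3$, the run on the base instance avoids $(q,\tau)$ and is correct at $q$. The same run occurs on the modified instance, where it is wrong at $q$. $\square$

### 3.2 Absolute Error

**Theorem 3.1.** *For every density kernel, absolute error $\epsilon$ requires time $\Omega(N+N\min\{N,k_{\rm abs}\})$ on Euclidean inputs.*

*Proof.* Take $G=0$, and let $c^H$ be the largest power of $c$ not exceeding $N$. Then $(c/2)^H\ge N^{1-1/d}/c$. The allowed error is $\epsilon N$, so Lemma 3.2 applies whenever $n$ is at most a sufficiently small constant times $k_{\rm abs}$.

Choose the largest such $n$ in $\{c,c^2,\dots,c^H\}$. If there is none, then $\min\{N,k_{\rm abs}\}=O(1)$, and writing the output already takes time $\Omega(N)$. $\square$

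The same bound holds in the monochromatic case. Apply the construction with $N/2$ in place of $N$ and use $\mathcal Q\cup\mathcal R$ as the single data set. Passing the band of distances $[\sqrt2,3/2]$ at most doubles a ball, so the expansion constant is still at most $c$. No modified distance crosses a power of 2, so the cover tree is unchanged.

The error guarantee of **AllKernelSum** in [1] uses only the triangle inequality and the monotonicity of $K$. Such algorithms obey a stronger bound.

**Theorem 3.2.** *Let $K$ be a density kernel. Suppose that a deterministic algorithm achieves absolute error $\epsilon$ in every metric space, for sets of expansion constant at most $c$. Then it takes time $\Omega(\min\{N^2,\epsilon^{-2d}\})$ on a Euclidean input.*

*Proof.* Use the base instance of Theorem 3.1, and split the queries into $n=c^h$ cells as well. Suppose that the algorithm makes at most $n^2/2$ evaluations. Then some query cell has no evaluated distance to at least half of the reference cells. Add $2^{-h}$ to all distances between this query cell and those reference cells.

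The result is a metric. Distances within a set are at most $1/2$, and distances between the sets lie in $[\sqrt2,2]$. Two query–reference distances with a common endpoint differ by at most $2^{-h}$. They differ only if their other endpoints are in different cells, and those endpoints are then at least $2^{-h}$ apart.

The run is unchanged, but $f$ drops by $\Omega(Nn^{-1/d})$ on the chosen cell. This exceeds $2\epsilon N$ when $n$ is at most a sufficiently small constant times $\epsilon^{-d}$. Choose the largest such $n\le c^H$; if there is none, the bound is trivial. $\square$

### 3.3 $N$-body Potentials Under Relative Error

**Theorem 3.3.** *For every potential kernel, relative error $\epsilon$ requires time $\Omega(N\min\{N,k_{\rm rel}\})$ on Euclidean inputs.*

*Proof.* Take $h=H$, so that $n=c^H$, and let $c^{G+H}$ be the largest power of $c$ not exceeding $N$. Choose $\Gamma$ so large that $Ng(\Gamma^2)\le g(2)$. Then $f(q)\le2n\,g(2)$ on all the instances.

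Lemma 3.2 applies if $2\epsilon n\,g(2)<\frac\gamma4n^{1-2/d-\theta}$. This holds when $n$ is at most a sufficiently small constant times $k_{\rm rel}$. We conclude as in Theorem 3.1. $\square$

## 4 Runtime Analysis of a Matching Algorithm

The algorithm writes the interaction of each triple from Lemma 2.2 as a sum over pairs of tree edges. It groups the edges by depth and gives each pair of depths its own budget. Telescoping of this kind is familiar from sparse grids [15] and multilevel Monte Carlo [16].

### 4.1 Sparsifying a Weighted Sum

We first need to shorten a weighted sum of vectors without losing logarithmic factors. We round the weights one binary digit at a time [17] and balance the vectors in small groups, as in merge-and-reduce schemes such as [18]. The deterministic signs are greedy, as in [7].

The random signs follow the self-balancing walk of Alweiss, Liu & Sawhney [19], whose covariance induction we reuse. We allow any odd integer as a step, so the walk never fails. Steps other than $\pm1$ also appear in [20].

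**Lemma 4.1.** *(Sparsify) Let $V=\sum_{l=1}^nw_lv_l$, where $\|v_l\|\le1$, $w_l\ge0$ and $\sum_l w_l\le W$. Suppose that inner products among the $v_l$ take $O(1)$ time, and let $m\ge1$. In time $O(nm)$ we can find a linear combination $\tilde V$ of $O(m)$ of the $v_l$ such that, for every fixed $u$,*
$$|\langle u,V-\tilde V\rangle|\lesssim\|u\|\,W\,m^{-\theta}.$$
*For $\theta=1/2$ the procedure is deterministic. For $\theta=1$ all three bounds hold in expectation.*

*Proof.* Put $j_0=\lceil\log m\rceil$, $J=\lceil\log(nm)\rceil$, $\delta_j=W2^{-j}$ and $\nu_j=n2^{-j}$. First round all weights down to multiples of $\delta_J$. This changes $V$ by at most $W/m$. Then run stages $j=J,\dots,j_0+1$. Stage $j$ turns multiples of $\delta_j$ into multiples of $\delta_{j-1}$.

*One stage.* Discard the zero weights, and make the others positive by negating vectors where necessary. Let $n_j$ be the number of remaining weights and $W_j$ their sum. Pair up the weights that are odd multiples of $\delta_j$. If one is left over, lower it by $\delta_j$. Over all stages, the leftovers change the sum by at most $W/m$.

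For a pair $(l,l')$ put $z=(v_l-v_{l'})/2$. We choose an odd integer $\xi$, add $\xi\delta_j$ to $w_l$ and subtract it from $w_{l'}$. This changes the sum by $2\delta_j\xi z$.

Process the pairs in groups of $L_j=\lceil m\sqrt{\nu_j}\rceil$, the last group possibly smaller. Let $S$ be the sum of $\xi z$ over the earlier pairs of the current group. Then $\langle S,z\rangle$ can be computed in time $O(L_j)$, and we choose $\xi$ as follows.

- *Deterministic rule.* Choose $\xi=\pm1$ with $\xi\langle S,z\rangle\le0$. Then $\|S\|^2$ is at most the number of pairs processed, and $W_j\le W$ for all $j$.
- *Randomized rule.* Put $\Lambda_j=(j-j_0)^2$ and $\mu=-\langle S,z\rangle/\Lambda_j$. Round $\mu$ at random to one of the two adjacent odd integers, so that the result $\xi$ has mean $\mu$.

Under the randomized rule, the new value of $S$ is $PS+(\xi-\mu)z$, where $P=I-zz^{\top}/\Lambda_j$. Given the past, $\xi-\mu$ has mean zero and variance at most 1. Also $\Lambda_j\|Pu\|^2+\langle u,z\rangle^2\le\Lambda_j\|u\|^2$, because $\|z\|\le1\le\Lambda_j$. By induction, conditionally on the state at the start of the stage,
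$$\mathbb E S=0,\qquad \mathbb E\langle u,S\rangle^2\le\Lambda_j\|u\|^2\quad\text{for all }u. \tag{1}$$

Both weights of a pair are at least $\delta_j$, so the step raises the total absolute weight by at most $2\delta_j(|\xi|-1)$. By (1),
$$\mathbb E(|\xi|-1)=\mathbb E\max\{0,|\mu|-1\}\le\mathbb E\mu^2/4\le1/(4\Lambda_j).$$
There are at most $W_j/(2\delta_j)$ pairs, so $\mathbb EW_{j-1}\le(1+1/(4\Lambda_j))\,\mathbb EW_j$. Hence $\mathbb EW_j\le e^{\pi^2/24}W\le2W$. Under either rule, therefore,
$$\mathbb En_j\le2\cdot2^j\min\{1,\nu_j\}\qquad(j_0\le j\le J). \tag{2}$$

*Size and time.* At $j=j_0$, (2) bounds the number of surviving vectors by $4m$. Since $\nu_j\ge1/(2m)$, we have $L_j\le3m\sqrt{\nu_j}$. Stage $j$ costs $O(1+n_jL_j)$, and
$$\sum_j\mathbb E\,n_jL_j\lesssim nm\sum_j\min\{\nu_j,1/\nu_j\}^{1/2}\lesssim nm .$$

*Error.* Let $\|u\|=1$. Stage $j$ has at most $1+n_j/L_j$ groups. Under the deterministic rule, by Cauchy–Schwarz, it changes the sum by at most
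$$2\delta_j\big(\sqrt{n_j}+n_j/\sqrt{L_j}\big)\lesssim W2^{-j/2}+Wm^{-1/2}\min\{\nu_j^{3/4},\nu_j^{-1/4}\}.$$
These terms add up to $O(Wm^{-1/2})$.

Under the randomized rule, the groups of a stage are conditionally independent. By (1) and (2), the expected absolute change in direction $u$ is at most
$$2\delta_j\sqrt{\Lambda_j(1+\mathbb En_j/L_j)}\lesssim(j-j_0)\,W2^{-j/2}m^{-1/2}.$$
These terms add up to $O(W/m)$. $\square$

### 4.2 Multilevel Summation Over One Pair of Nodes

Fix a triple $(a,b,i)$ from Lemma 2.2. Write $A=L(a,i)$, $B=L(b,i)$, $\Delta=\|a-b\|$ and $M=M(\Delta)$. Feature maps adapted to separated sets were used in [10]. The ones below can be handled through distances alone.

**Lemma 4.2.** *(Factorization) There are maps $\phi$ on $A$ and $\psi$ on $B$, with values in a Hilbert space, such that*
$$K(\|q-r\|)=K(\Delta)+\langle\phi(q),\psi(r)\rangle .$$
*The map $\phi$ has norm $O(M)$ and is $O(M/\Delta)$-Lipschitz. The map $\psi$ has norm at most 1 and is $(25/\Delta)$-Lipschitz. Each $\langle\psi(r),\psi(r')\rangle$ can be computed in $O(1)$ time.*

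*Proof.* Define vectors in $\mathbb R^{D+2}$ by
$$X(q)=\Big(\tfrac{\sqrt2\,(q-a)}{\Delta},\ \tfrac{4\|q-b\|^2}{\Delta^2}-4,\ \tfrac14\Big),\qquad Y(r)=\Big(-\tfrac{\sqrt2\,(r-b)}{\Delta},\ \tfrac14,\ \tfrac{4\|r-a\|^2}{\Delta^2}-4\Big).$$
Expanding gives $\|q-r\|^2=\Delta^2(1+\langle X(q),Y(r)\rangle)$. Since $\|q-a\|$ and $\|r-b\|$ are at most $\Delta/32$, both maps have norm at most $0.4$ and are $(9/\Delta)$-Lipschitz.

Write $g(\Delta^2(1+z))=\sum_{j\ge0}g_jz^j$. Cauchy's estimate gives $|g_j|\le2^jM$ for $j\ge1$. Put
$$\phi(q)=\bigoplus_{j\ge1}g_jX(q)^{\otimes j},\qquad\psi(r)=\bigoplus_{j\ge1}Y(r)^{\otimes j}.$$
On the ball of radius $0.4$, the $j$-th tensor power has norm at most $0.4^j$ and Lipschitz constant at most $j\,0.4^{j-1}$. Summing over $j$ gives the stated bounds.

Finally, $\langle\psi(r),\psi(r')\rangle=y/(1-y)$ with $y=\langle Y(r),Y(r')\rangle$. The distances among $r,r',a,b$ determine $y$. $\square$

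Give $a$ and $b$ *depth* 0, and give every other point $p$ of $A$ or $B$ depth $i-\lambda(p)\ge1$. Let $A_s$ and $B_t$ be the points of depth $s$ in $A$ and depth $t$ in $B$. By Lemma 2.1,
$$|A_s|\lesssim2^{ds},\qquad|B_t|\lesssim2^{dt}. \tag{3}$$

Put $u_a=\phi(a)$, and $u_p=\phi(p)-\phi(\pi(p))$ for the other points of $A$. Define $v_p$ on $B$ in the same way from $\psi$. An edge at depth $s\ge 1$ has length at most $2^{-s}\Delta/32$. Hence $\|u_p\|\lesssim M2^{-s}$ on $A_s$, and $\|v_p\|\le2^{-t}$ on $B_t$. Inner products of the forms $\langle u_p,v_{p'}\rangle$ and $\langle v_p,v_{p'}\rangle$ take $O(1)$ time.

The *path* of a point is the sequence obtained by applying $\pi$ until $a$ or $b$ is reached, including both ends. It contains at most one point of each depth. For $p\in B$, let $w(p)$ count the points of $B$ whose path contains $p$; this is the size of an explicit node. Put $V_t=\sum_{p\in B_t}w(p)v_p$. The weights in $V_t$ total at most $|B|$. Telescoping on both sides gives
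$$\sum_{r\in B}K(\|q-r\|)=|B|K(\Delta)+\sum_{p\in\mathrm{path}(q)}\ \sum_{t\ge0}\langle u_p,V_t\rangle. \tag{4}$$
Algorithm 1 evaluates (4) with a budget $m(s,t)>0$ for each *block* $(s,t)$.

---

**Algorithm 1** Multilevel kernel summation

1. List the triples and coincident pairs of Lemma 2.2. If $K(0)$ is finite, add it to $\hat f(q)$ for each coincident pair.
2. For each triple, store $|B|K(\Delta)$ at the node $A$. Then, for each block with $m=m(s,t)\ge1$:
   - If $m\ge2^{d\min\{s,t\}}$, set $\tilde V=V_t$. Such a block is *exact*.
   - Otherwise obtain $\tilde V$ from $V_t$ by Lemma 4.1, applied to the vectors $2^tv_p$ with $W=|B|$, and rescale by $2^{-t}$.
   - For each $p\in A_s$, store $\langle u_p,\tilde V\rangle$ at the node $L(p,\lambda(p))$, or at $A$ if $p=a$.
3. In one pass down the explicit query tree, add to each $\hat f(q)$ all values stored at nodes containing $q$.

---

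**Lemma 4.3.** *For each $q\in A$, the error contributed by the triple is*
$$\lesssim M|B|\sum_{(s,t)\,:\ m(s,t)<2^{d\min\{s,t\}}}2^{-s-t}\,m(s,t)^{-\theta}. \tag{5}$$
*Suppose that $m(s,t)<1$ whenever $\max\{s,t\}>s^*\ge 0$, and let $n^*$ be the number of points of depth at most $s^*$. Then the time spent on the triple is*
$$\lesssim(1+s^*)^2+n^*+\sum_{s,t}(|A_s|+|B_t|)\,m(s,t). \tag{6}$$
*In the randomized case both bounds hold in expectation.*

*Proof.* The path of $q$ meets each $A_s$ at most once. An exact block contributes no error. A sparsified block contributes $O(M|B|2^{-s-t}m^{-\theta})$ by Lemma 4.1. A skipped block contributes $O(M|B|2^{-s-t})$, which obeys the same bound because $m<1$. This proves (5).

The sorted child lists let us collect the points of depth at most $s^*$ in time $O(n^*+s^*)$. An exact block costs $O(|A_s||B_t|)$, and by (3) one of these two factors is $O(m)$. A sparsified block costs $O(|B_t|m)$ to build and $O(|A_s|m)$ to evaluate. $\square$

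It remains to choose the budgets. In both cases below, they decay geometrically away from the blocks that correspond to the hard instances of Section 3.

### 4.3 Approximations Under Absolute Error

**Theorem 4.1.** *For every density kernel, every $c\ge2$ and Euclidean inputs of any dimension, absolute error $\epsilon$ can be achieved in time $O(N+N\min\{N,k_{\rm abs}\})$.*

*Proof.* Let $k\ge1$. For a triple at scale $i$, put $n=|A|+|B|$ and $k_i=k\,2^{-\beta|i|/4}$. For a block $(s,t)$, define
$$x=\max\{s,t\}-\frac{\log n}d,\qquad y=\min\{s,t\}-\frac{\log k_i}d,\qquad\ell=|x|+|y|,\qquad x^-=\max\{0,-x\},$$
and set
$$m(s,t)=k_i\,2^{\,dx^--\ell/8}.$$
The pairs $(x,y)$ lie in a translate of $\mathbb Z^2$, and each arises from at most two blocks. Hence $\sum_{s,t}2^{-\eta\ell}=O(1)$ for every fixed $\eta>0$.

*Error.* A block that appears in (5) has $m<k_i2^{dy}$, and so $y>x^--\ell/8$. Its term in (5) equals $n^{-1/d}k_i^{-1/d-\theta}\,2^E$, where
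$$E=-x-y-\theta dx^-+\theta\ell/8\ \le\ -x-y-x^-/2+\ell/8 .$$

Case 1: $x\ge0$. Then $y>-\ell/8$, so $x+y\ge3\ell/4$ and $E\le-5\ell/8$.

Case 2: $x<0$. Then $y>|x|-\ell/8$. This forces $y\ge0$, and hence $y>7\ell/16$. So $E\le\ell/2-3y/2+\ell/8\le-\ell/32$.

The triple therefore contributes error $O(M|B|\,n^{-1/d}k_i^{-1/d-\theta})$. Now $M\lesssim2^{-\beta|i|}$, $|B|n^{-1/d}\le N^{1-1/d}$ and $1/d+\theta\le2$. So the contribution is $O(2^{-\beta|i|/2}N^{1-1/d}k^{-1/d-\theta})$. A query lies in $O(1)$ triples per scale, so its total error is
$$O\big(N^{1-1/d}k^{-1/d-\theta}\big). \tag{7}$$

*Time.* By (3), $|A_s|+|B_t|\lesssim n2^{-dx^-}$. The sum in (6) is therefore $O(nk_i)$. For the other two terms there are two cases.

- If $k_i\ge1$, we may take $s^*=\log n+8\log k_i$, and $n^*\le n$.
- If $k_i<1$, then $m\ge1$ forces $x<0$ and $2^{d\max\{s,t\}}\le nk_i$. We may take $s^*=\max\{0,\log(nk_i)\}/d$, and (3) gives $n^*\lesssim1+nk_i$.

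Either way the triple costs $O(1+nk_i)$. By Lemma 2.2, the values of $n$ at any one scale add up to $O(N)$. The total time is $O(N+N\sum_ik_i)=O(Nk)$.

Take $k=\max\{1,Ck_{\rm abs}\}$ with $C$ large enough that (7) is at most $\epsilon N/3$. In the randomized case, Markov's inequality gives success probability at least $2/3$ at each query. If $k>N$, sum directly instead. $\square$

**Corollary 4.1.** *For a density kernel and an integer $c\ge2$, time $O(N)$ is achievable on Euclidean inputs if and only if the absolute error satisfies $\epsilon=\Omega(N^{-1/d})$, with or without randomization. At $\epsilon=N^{-1/d}$, every deterministic algorithm that is valid in all metric spaces takes time $\Omega(N^2)$.*

*Proof.* Combine Theorems 3.1, 3.2 and 4.1. $\square$

### 4.4 $N$-body Simulation

**Theorem 4.2.** *For every potential kernel, every $c\ge2$ and Euclidean inputs of any dimension, relative error $\epsilon$ can be achieved in time $O(N\min\{N,k_{\rm rel}\})$.*

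*Proof.* Let $k\ge1$. For every triple put
$$x=s-\frac{\log k}d,\qquad y=t-\frac{\log k}d,\qquad\ell=|x|+|y|,\qquad m(s,t)=k\,2^{-\ell/4}.$$

*Error.* A block that appears in (5) has $\min\{x,y\}>-\ell/4$. So $x$ and $y$ are not both negative, and $x+y\ge\ell/2$. Its term in (5) is at most $k^{-2/d-\theta}2^{-\ell/4}$. The triple thus contributes error $O(M|B|k^{-2/d-\theta})$.

For $q\in A$ and $r\in B$ we have $\|q-r\|^2\le3\Delta^2/2$, so $M\lesssim K(\|q-r\|)$. Summing over the triples that contain $q$ gives total error $O(k^{-2/d-\theta}f(q))$.

*Time.* Take $s^*=5\log k$. In the sum in (6), charge each point of $A_s$ the amount
$$\sum_tm(s,t)\lesssim k\,2^{-|s-(\log k)/d|/4},$$
and charge the points of $B_t$ symmetrically.

A point $p$ has depth $s\ge1$ only in triples of scale $\lambda(p)+s$, and it lies in $O(1)$ of those. Its total charge over all depths $s\ge1$ is therefore $O(k)$. For the same reason, it is counted in $n^*$ at positive depth only $O(1+\log k)$ times. The two points of depth 0 and the term $(1+s^*)^2$ cost $O(k)$ for each of the $O(N)$ triples. The total time is $O(Nk)$.

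Take $k=Ck_{\rm rel}$ and conclude as in Theorem 4.1. $\square$

**Corollary 4.2.** *For the Coulomb kernel $1/x$ and an integer $c\ge2$, the optimal time for relative error $\epsilon$ on Euclidean inputs is $\Theta(N\min\{N,\epsilon^{-2d/(d+4)}\})$ for deterministic algorithms and $\Theta(N\min\{N,\epsilon^{-d/(d+2)}\})$ for randomized ones.*

*Proof.* Combine Theorems 3.3 and 4.2. $\square$

## 5 Conclusions

For algorithms that use given cover trees and distance evaluations, we have determined the cost of absolute-error density estimation and relative-error potential summation up to factors depending only on the integer $c$ and the kernel. Deterministic pruning by the triangle inequality cannot get below error $\Omega(N^{-1/(2d)})$ in linear time. Euclidean structure allows $N^{-1/d}$, and no algorithm in the model does better. The optimal exponent of $1/\epsilon$ stays below 2 for deterministic algorithms and below 1 for randomized ones, however large $d$ is. As $d\to\infty$, these exponents approach the dimension-free rates of greedy selection and discrepancy.

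The lower bounds need a large ambient dimension, since in $\mathbb R^D$ all distances can be recovered from $O(ND)$ evaluations. They do not cover algorithms that read coordinates. We also leave open the exact logarithmic cost of making a randomized algorithm correct at all queries simultaneously.
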